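# How much structure can the core of a well-conditioned Tucker decomposition have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dewaele and Vannieuwenhoven showed that the latent condition number of an orthogonal Tucker decomposition $X=USV^T$ does not depend on singular value gaps. We determine how far this extends to decompositions whose $k\times k$ core $S$ satisfies homogeneous linear constraints that allow an invertible core. The condition number is finite at every solution, for inputs of every rank $r\le k$, if and only if the constraints form a Ferrers diagram of zeros in suitable orthonormal bases. For zero patterns, inputs of rank $k$ already force this shape. Banded cores are never worse conditioned than diagonal ones on inputs of rank $k$, whereas a cyclic pattern can be infinitely worse. For cubical cores of order at least three, every constraint defining a nonempty closed submanifold of positive codimension among the full-rank cores creates a solution with infinite condition number.

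## 1 Introduction

Many decompositions write a matrix as $X=USV^T$, where $U$ and $V$ have $k$ orthonormal columns and the core $S$ lies in a prescribed linear subspace $\mathcal L\subseteq\mathbb R^{k\times k}$. Enlarging $\mathcal L$ relaxes the problem. Familiar choices include the following.

- All matrices: the orthogonal Tucker decomposition.
- Upper triangular matrices: the URV decomposition [17].
- Bidiagonal or banded matrices: the reductions that precede the computation of singular values.
- Diagonal matrices: the singular value decomposition (SVD).

Most of these problems have infinitely many solutions. Their sensitivity is measured by the *latent condition number* of Dewaele and Vannieuwenhoven [9], which bounds, to first order, the distance from a given solution to the nearest solution for a perturbed input. We measure this distance on $(U,V)$. If $X$ has rank $k$ and smallest singular value gap $\delta$, the two extremes above have condition numbers

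$$
\kappa_{\rm Tucker}=\frac1{\sigma_k}\qquad\text{and}\qquad \kappa_{\rm SVD}=\max\Big\{\frac1{\sigma_k},\frac{\sqrt2}{\delta}\Big\}.
$$

This contrast is used in [9, Remark 6.3] to attribute the ill-conditioning of the SVD to the diagonal form of its core. However, diagonality consists of $k^2-k$ equations. We ask which of them can be kept, and whether other linear equations would do better. Our main result shows that triangular form is the limit.

**Theorem 1.1** (informal version of Theorems 3.2 and 4.1). *Let $\mathcal L$ contain an invertible matrix. The following are equivalent.*

1. *For inputs of each rank $r\le k$, the latent condition number is finite at every solution.*
2. *In suitable orthonormal bases, $\mathcal L$ consists of the matrices that vanish on a Ferrers diagram below the diagonal.*

*In this case, the condition number equals $\kappa_{\rm Tucker}$ at every solution for every input of rank $k$. If $\mathcal L$ is a zero pattern, it suffices to require item 1 for $r=k$.*

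Thus, in the sense of item 1, at most $k(k-1)/2$ independent linear equations can be imposed. Up to a change of bases, only the URV decomposition attains this number.

We also examine the monotonicity principle of [9, Corollary 1.2], by which relaxation cannot increase the condition number at a solution common to both problems. It gives no information about the new solutions that relaxation creates. We prove that it extends to all solutions for banded cores and inputs of rank $k$. For instance, if $k\ge3$, the worst bidiagonal decomposition of $X$ has condition number exactly $\kappa_{\rm SVD}$. It does not extend in general: omitting three equations from the SVD of a matrix with singular values $3,2,1$ creates a solution with infinite condition number.

Finally, we show that tensors with cubical cores have no counterpart of the URV decomposition, even among nonlinear smooth constraints on the core.

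### 1.1 Notation

The norm $\|\cdot\|$ and the inner product are those of Frobenius. We write $\mathrm{St}(m,k)$ for the $m\times k$ matrices with orthonormal columns and $\mathbb R^{m\times n}_r$ for the matrices of rank $r$. Singular values are ordered decreasingly. The matrix units are $E_{ij}$, and $\operatorname{sym}A=(A+A^T)/2$ and $\operatorname{skew}A=(A-A^T)/2$.

A *zero pattern* is a subspace spanned by matrix units, whose positions are called *free*. Homology has coefficients in $\mathbb Z/2$. In Sections 1–5, we assume that $X$ is $m\times n$, with $2\le k\le\min\{m,n\}$ and $k<\max\{m,n\}$.

### 1.2 Summary of contributions and outline

Section 2 expresses the condition number in terms of the core. The main contribution is the classification in Section 3. It rests on a rigidity theorem for spaces of matrices, proved in Section 3.1 through the topology of their rank-one elements. Section 4 treats inputs of rank exactly $k$. Banded cores and the limits of monotonicity are studied in Section 5, and tensors in Section 6.

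## 2 Latent condition of constrained decompositions

Fix $\mathcal L$ and $1\le r\le k$. A *solution* for $X\in\mathbb R^{m\times n}_r$ is a pair $(U,V)\in\mathrm{St}(m,k)\times\mathrm{St}(n,k)$ such that $X=USV^T$ for some $S\in\mathcal L$. Let $\mathrm{Sol}(X)$ be the set of solutions. The latent condition number at a solution is

$$
\kappa:=\limsup_{\substack{X'\to X\\ \operatorname{rank}X'=r}}\frac{\operatorname{dist}\big((U,V),\mathrm{Sol}(X')\big)}{\|X'-X\|},
\tag{2.1}
$$

where the distance to the empty set is infinite. Under the constant-rank assumptions of [9], this is their condition number with the core eliminated as in [8].

Eliminating the core does not affect finiteness, because $S=U^TXV$. More precisely, $\|\dot S\|\le\|\dot X\|+\sigma_1(\|\dot U\|+\|\dot V\|)$. For $r=k$, this and Lemma 2.1 below place the condition number in the relative metric of [9] between $\|X\|\kappa$ and $3\|X\|\kappa$.

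For a core $S$, define

$$
\Phi_S(Y):=\big(\operatorname{skew}(YS^T),\operatorname{skew}(S^TY)\big),\qquad
\gamma(S):=\min_{Y\in\mathcal L^\perp,\ \|Y\|=1}\|\Phi_S(Y)\|,
$$

with $\gamma(S)=\infty$ if $\mathcal L^\perp=0$.

**Lemma 2.1.** *Consider a solution with core $S$.*

1. *If some $Y\in\mathcal L^\perp$ satisfies $\Phi_S(Y)=0$ and $YS^T\ne0$, then $\kappa=\infty$.*
2. *If $r=k$, then $\kappa=\max\{1/\sigma_k,\,1/\gamma(S)\}$.*

*Proof.* Suppose that $\kappa$ is finite and that $S+tE$ has rank $r$ for small $t$. Then $X_t=U(S+tE)V^T$ has solutions $(U_t,V_t)=(U,V)+O(t)$. Along a sequence $t\to0$, we have

$$
U_t^TU=I+tK_1+o(t),\qquad V^TV_t=I+tK_2+o(t),
$$

where orthonormality forces $K_1$ and $K_2$ to be skew-symmetric. Since $U_t^TX_tV_t\in\mathcal L$,

$$
E+K_1S+SK_2\in\mathcal L.
\tag{2.2}
$$

For item 1, take $E=YS^TS$. The rank of $S+tE=(I+tYS^T)S$ is constant for small $t$. The inner product of (2.2) with $Y$ gives $\|YS^T\|^2=0$, a contradiction.

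For item 2, the case $\gamma(S)=0$ follows from item 1, so assume $\gamma(S)>0$. Complete $U$ and $V$ to orthogonal matrices by $U_\perp$ and $V_\perp$. Write $\dot U=UK_1+U_\perp A$ and $\dot V=VK_2^T+V_\perp B$, with $K_1,K_2$ skew-symmetric. Then

$$
\dot X=U(K_1S+\dot S+SK_2)V^T+U_\perp ASV^T+USB^TV_\perp^T.
\tag{2.3}
$$

The map sending $(K_1,K_2)$ to the projection of $K_1S+SK_2$ onto $\mathcal L^\perp$ is the adjoint of $\Phi_S|_{\mathcal L^\perp}$. Hence it is onto, and its pseudoinverse has operator norm $1/\gamma(S)$.

The three terms of (2.3) are orthogonal. Therefore (2.3) is solvable for every tangent vector $\dot X$, and the map from $\dot X$ to the smallest admissible $(\dot U,\dot V)$ has operator norm $\max\{1/\sigma_k,1/\gamma(S)\}$.

This norm equals $\kappa$. It is an upper bound because a submersion has a local section whose derivative is any prescribed right inverse. It is a lower bound because limits of difference quotients of solutions satisfy (2.3). ∎

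**Example 2.2** (Singular value decomposition). Let $S=P\Sigma Q^T$ be an SVD and put $W=P^TYQ$. Expanding the definition gives

$$
\|\Phi_S(Y)\|^2=\frac14\sum_{i<j}\Big[(\sigma_i-\sigma_j)^2(w_{ij}+w_{ji})^2+(\sigma_i+\sigma_j)^2(w_{ij}-w_{ji})^2\Big].
\tag{2.4}
$$

For diagonal cores, this yields $\gamma(S)=\delta/\sqrt2$, where $\delta=\min_{i<k}(\sigma_i-\sigma_{i+1})$. We recover the expression for $\kappa_{\rm SVD}$.

### 2.1 Related work

The closest results are the condition numbers of the unconstrained Tucker decomposition [9] and of its individual factors [8]. The sufficiency of the Ferrers shape is an application of standard first-order perturbation theory for the QR factorisation. To our knowledge, its necessity is new.

When $\mathcal L$ is the zero pattern of $S$ itself, the condition $\gamma(S)>0$ is the *strong singular value property*, which Cheung and Shader [7] use to study inverse singular value problems. Theorem 4.1 determines when this condition holds at every invertible element of a fixed pattern, with free entries allowed to vanish.

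Our classification resembles Gerstenhaber's characterisation of the largest spaces of nilpotent matrices [13]. Degenerating a subspace to one that is invariant under triangular matrices is an established technique for such problems [10]. We carry it out with the shifting operation of Erdős, Ko and Rado [12].

For symmetric matrices, staircase patterns are preserved by the QR algorithm [1]. Tomei [18] proved smoothness of the isospectral sets of tridiagonal matrices with simple spectrum, and Ayzenberg and Buchstaber [2] treated Hermitian staircase matrices. Theorem 5.1 is a sharp quantitative counterpart for singular values. It uses the same splitting into lower and upper triangular parts that underlies the QR algorithm and the Toda flow.

Topological obstructions to choosing a single solution continuously are known for null space bases [5], gauge fields [16] and point clouds [11]. Gottlieb [14] used fibre bundles to prove that robot arms have singularities, and Casson and Gottlieb [6] studied restrictions on fibrations with compact fibres. Theorem 6.1 follows this line of reasoning, but applies even to one additional equation.

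## 3 Classification of linear constraints

**Definition 3.1.** A *Ferrers pattern* in $\mathbb R^{p\times q}$ is a subspace

$$
\{S\mid s_{ij}=0\text{ whenever }j\le z_i\},\qquad 0\le z_1\le\dots\le z_p\le q.
$$

A *Ferrers space* is the image of a Ferrers pattern under $S\mapsto PSQ^T$, where $P$ and $Q$ are orthogonal.

A Ferrers pattern is invariant under left and right multiplication by upper triangular matrices.

**Theorem 3.2.** *Let $\mathcal L\subseteq\mathbb R^{k\times k}$ be a subspace containing an invertible matrix.*

1. *If $\mathcal L$ is a Ferrers space, then $\kappa\le\sqrt2/\sigma_r$ at every solution for every input of rank $r\le k$. If $r=k$, then $\kappa=1/\sigma_k$.*
2. *Otherwise, $\kappa=\infty$ at some solution for an input of some rank $r\le k$.*

The second part is a consequence of the following rigidity theorem.

**Theorem 3.3.** *Let $\mathcal L\subseteq\mathbb R^{p\times q}$ be a subspace that is not a Ferrers space. Then there are nonzero matrices $S\in\mathcal L$ and $Y\in\mathcal L^\perp$, with the same column space and the same row space, such that $YS^T$ and $S^TY$ are symmetric.*

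*Proof of Theorem 3.2.* The pair in Theorem 3.3 satisfies $YS^T\neq0$, because the row spaces agree. Thus item 2 follows from Lemma 2.1.

For item 1, orthogonal changes of bases act isometrically on the solutions, so we may assume that $\mathcal L$ is a Ferrers pattern. Let $S\in\mathcal L$ and $Y\in\mathcal L^\perp$. A product $y_{il}s_{jl}$ can be nonzero only if $z_j<l\le z_i$, and a product $s_{li}y_{lj}$ only if $j\le z_l<i$. Hence $YS^T$ and $S^TY$ are strictly lower triangular, and

$$
\|\Phi_S(Y)\|^2=\tfrac12\|YS^T\|^2+\tfrac12\|S^TY\|^2\ge\sigma_k^2\|Y\|^2.
$$

Lemma 2.1 now settles the case $r=k$.

For general $r$, let $X'=X+\Delta$ have rank $r$ and put $\Pi=X^\dagger X$. For small $\Delta$, the matrices $X'\Pi$ and $X'$ have the same column space. It follows that

$$
X'=(I+A)X(I+B),\qquad A=\Delta X^\dagger,\quad B=(X'\Pi)^\dagger\Delta(I-\Pi).
$$

Since $A=\Delta\Pi X^\dagger$, we have $\|A\|^2+\|B\|^2\le(1+o(1))\|\Delta\|^2/\sigma_r^2$.

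Factor $(I+A)U=U'T_1$ and $V^T(I+B)=T_2V'^T$, where $U',V'$ have orthonormal columns and $T_1,T_2$ are upper triangular with positive diagonals. Then $(U',V')$ is a solution for $X'$, with core $T_1ST_2\in\mathcal L$. If $N$ is the strictly lower triangular part of $U^TAU$, then

$$
U'-U=(I-UU^T)AU+U(N-N^T)+O(\|A\|^2).
$$

Thus $\|U'-U\|\le\sqrt2\|A\|+O(\|A\|^2)$. The same bound holds for $V'$ and $B$, which proves the claim. ∎

**Corollary 3.4.** *Let $\mathcal L$ contain an invertible matrix, and suppose that $\kappa$ is finite at all solutions for all ranks $r\le k$. Then $\operatorname{codim}\mathcal L\le k(k-1)/2$. Equality holds only if $\mathcal L$ is the space of upper triangular matrices in suitable orthonormal bases.*

*Proof.* If $z_i\ge i$, the pattern has a zero block of size $(k-i+1)\times i$, which forces singularity. Hence $z_i<i$ for all $i$. ∎

### 3.1 Proof of Theorem 3.3

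Let $\mathcal R=\mathbb{RP}^{p-1}\times\mathbb{RP}^{q-1}$, whose points we represent by pairs of unit vectors. Its total homology has dimension $pq$, which is also the dimension of $\mathbb R^{p\times q}$. The proof exploits this equality.

For a subspace $\mathcal N\subseteq\mathbb R^{p\times q}$, put

$$
Z(\mathcal N):=\{(a,b)\in\mathcal R\mid ab^T\in\mathcal N\}.
$$

For $Z\subseteq\mathcal R$, let $J(Z)$ be the image of $H_*(Z)\to H_*(\mathcal R)$. We use two standard facts.

First, a compact semialgebraic set $Z\subseteq\mathcal R$ is a deformation retract of a neighbourhood [3, Chapter 9]. That neighbourhood has the same $J$ as $Z$.

Second, for such a set,

$$
\dim J(Z)+\dim J(\mathcal R\setminus Z)=pq.
\tag{3.1}
$$

Indeed, $J(\mathcal R\setminus Z)$ is the kernel of $H_*(\mathcal R)\to H_*(\mathcal R,\mathcal R\setminus Z)$. Poincaré–Lefschetz duality [4, Section VI.8] identifies this map with the restriction $H^*(\mathcal R)\to H^*(Z)$, whose rank is $\dim J(Z)$.

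**Lemma 3.5.** *Every subspace $\mathcal N$ satisfies $\dim J(Z(\mathcal N))\le\dim\mathcal N$.*

*Proof.* Suppose that $\mathcal N_t=G_t\mathcal NH_t^T$ converges to $\mathcal N_\infty$ in the Grassmannian as $t\to\infty$, where $G_t,H_t$ are invertible. These matrices act trivially on $H_*(\mathcal R)$, by the Künneth formula and because each homology group of a projective space has dimension at most one. By compactness, $Z(\mathcal N_t)$ eventually lies in any given neighbourhood of $Z(\mathcal N_\infty)$. Hence

$$
J(Z(\mathcal N))\subseteq J(Z(\mathcal N_\infty)).
$$

Since $\dim\mathcal N_\infty=\dim\mathcal N$, we may replace $\mathcal N$ by any such limit.

First, scale row $i$ by $t^{qi}$ and column $j$ by $t^j$. All entries receive different powers of $t$. Applying this to an echelon basis of $\mathcal N$ shows that the limit is a zero pattern.

Next, multiply a zero pattern on the left by $I+tE_{ii'}$, where $i<i'$. In the limit, each free position $(i',j)$ moves to $(i,j)$, unless the latter is already free. Columns can be treated in the same way. Every operation that changes the pattern decreases the sum of the indices of its free positions. After finitely many operations, the set $\Lambda$ of free positions is therefore closed under decreasing either index.

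For this pattern,

$$
Z(\mathcal N)=\bigcup_{(i,j)\in\Lambda}\mathbb{RP}^{i-1}\times\mathbb{RP}^{j-1}.
$$

This is a cell complex with $|\Lambda|=\dim\mathcal N$ cells, which bounds the dimension of its homology. ∎

Now consider the smooth function

$$
\varphi:\mathcal R\to[0,1],\qquad \varphi(a,b)=\|P_{\mathcal L}(ab^T)\|^2,
$$

where $P_{\mathcal L}$ is the orthogonal projection onto $\mathcal L$. Its level sets at $1$ and $0$ are $Z(\mathcal L)$ and $Z(\mathcal L^\perp)$.

**Lemma 3.6.** *Let $0\ne\mathcal L\ne\mathbb R^{p\times q}$. If $\varphi$ has no critical value in $(0,1)$, then there is a unit vector $a$ with $a^T\mathcal L^\perp=0$, or a unit vector $b$ with $\mathcal Lb=0$.*

*Proof.* The gradient of $\varphi$ is bounded away from zero on each set $\varphi^{-1}[\varepsilon,1-\varepsilon]$. Thus the upward gradient flow carries any compact set on which $\varphi>0$ into any given neighbourhood of $Z(\mathcal L)$. Likewise, the downward flow carries any compact set on which $\varphi<1$ into any given neighbourhood of $Z(\mathcal L^\perp)$.

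We first show that $\mathcal L$ and $\mathcal L^\perp$ are spanned by matrices of rank one. The upward flow gives $J(\mathcal R\setminus Z(\mathcal L^\perp))=J(Z(\mathcal L))$. Let $\mathcal N_1\subseteq\mathcal L$ and $\mathcal N_0\subseteq\mathcal L^\perp$ be the spans of the rank-one elements. Then $Z(\mathcal N_1)=Z(\mathcal L)$ and $Z(\mathcal N_0)=Z(\mathcal L^\perp)$. By (3.1) and Lemma 3.5,

$$
pq=\dim J(Z(\mathcal N_1))+\dim J(Z(\mathcal N_0))\le\dim\mathcal N_1+\dim\mathcal N_0.
$$

Hence $\mathcal N_1=\mathcal L$ and $\mathcal N_0=\mathcal L^\perp$.

Next, we claim that $Z(\mathcal L)$ projects onto $\mathbb{RP}^{q-1}$, or $Z(\mathcal L^\perp)$ projects onto $\mathbb{RP}^{p-1}$. Otherwise, there are $a_0,b_0$ such that $\varphi<1$ on $\mathbb{RP}^{p-1}\times\{b_0\}$ and $\varphi>0$ on $\{a_0\}\times\mathbb{RP}^{q-1}$. The two flows move these submanifolds into the disjoint sets $\{\varphi<1/2\}$ and $\{\varphi>1/2\}$. This is impossible, because their intersection number modulo two is one.

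Suppose that the first projection is onto. Take a basis $c_1d_1^T,\dots,c_Nd_N^T$ of $\mathcal L^\perp$ and a unit vector $b$ that is orthogonal to none of the $d_l$. There is a unit vector $a$ with $ab^T\in\mathcal L$. Then $(a^Tc_l)(b^Td_l)=0$ for all $l$, so $a^T\mathcal L^\perp=0$. If the second projection is onto, the same argument with a rank-one basis of $\mathcal L$ gives $\mathcal Lb=0$. ∎

*Proof of Theorem 3.3.* We use induction on $p+q$. The zero space and the whole space are Ferrers spaces, which covers the case $pq=0$. So assume that $\mathcal L$ is neither.

Suppose that $(a,b)$ is a critical point of $\varphi$ with value $\tau\in(0,1)$. Set

$$
S=P_{\mathcal L}(ab^T),\qquad Y=ab^T-S.
$$

The derivative of $\varphi$ is $2\langle S,\dot ab^T+a\dot b^T\rangle$, and $a^TSb=\tau$. Therefore $Sb=\tau a$ and $S^Ta=\tau b$. It follows that

$$
S=\tau ab^T+S',\qquad Y=(1-\tau)ab^T-S',\qquad S'b=0,\quad a^TS'=0.
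$$

These matrices are nonzero and have the same column and row spaces. Moreover,

$$
YS^T=\tau(1-\tau)aa^T-S'S'^T,\qquad S^TY=\tau(1-\tau)bb^T-S'^TS'
$$

are symmetric, as required.

If there is no such critical point, Lemma 3.6 applies. After an orthogonal change of bases, either the first row of the matrices in $\mathcal L$ is unconstrained, or their first column is zero. Delete that row or column. The resulting space is not a Ferrers space, since prepending a free row or a zero column preserves Definition 3.1. By induction, it has a pair $(S,Y)$ as in the statement. Padding both matrices with zeros gives a pair for $\mathcal L$. ∎

## 4 Inputs whose rank equals the size of the core

The ill-conditioned input in Theorem 3.2 may have rank below $k$. In two cases, we can make its rank exactly $k$, which is the setting of [9]. The first includes every problem obtained by omitting some of the equations $s_{ij}=0$ from the SVD.

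**Theorem 4.1.** *Let $\mathcal L$ contain an invertible matrix, and suppose that $\kappa$ is finite at every solution for every input of rank $k$.*

1. *If $\mathcal L$ is a zero pattern, it is a Ferrers pattern up to row and column permutations.*
2. *If the equations of $\mathcal L$ involve only a $p\times q$ submatrix with $p+q\le k+2$, then $\mathcal L$ is a Ferrers space.*

*Proof.* For item 1, consider any ordering of the rows and columns in which the diagonal is free. One exists because $\mathcal L$ contains an invertible matrix. Lemma 2.1 excludes the following configurations.

- **(A)** Neither $(1,2)$ nor $(2,1)$ is free. Take $S=I$ and $Y=E_{12}+E_{21}$.
- **(B)** The positions $(1,2),(2,3),(3,1)$ are free, but their transposes are not. With $C=E_{12}+E_{23}+E_{31}$, take $S=I+C$ and $Y=C^T$. Then $\det S=2$ and $YS^T=S^TY=C+C^T$.

It suffices to show that the sets of free columns of any two rows are nested. Otherwise, there are free positions $(i,j),(i',j')$ such that $(i,j')$ and $(i',j)$ are not free.

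Regard the free positions as arcs of a directed graph on $\{1,\dots,k\}$. Since (A) is excluded, $(j',i)$ and $(j,i')$ are free. Hence $i\to j\to i'\to j'\to i$ is a closed walk, so $(i,j)$ is a loop or lies on a directed cycle. Completing this cycle with loops gives a permutation that contains $(i,j)$ and uses only free positions.

We may therefore reorder so that the diagonal is free and $(i,j)=(1,1)$. If $i'=j'$, we obtain (A). Otherwise, we may take $(i',j')=(2,3)$. Then $(1,3)$ and $(2,1)$ are not free, so $(3,1)$ and $(1,2)$ are free. If $(3,2)$ is not free, we obtain (B). If it is free, exchanging columns $2$ and $3$ gives (A). Each case is a contradiction.

For item 2, suppose that $\mathcal L$ is not a Ferrers space. Then neither is the space of admissible $p\times q$ submatrices. Theorem 3.3 gives a pair $(S,Y)$ in this submatrix, of common rank $\rho$. We have $\rho\ge2$, since otherwise $S$ and $Y$ would be both proportional and orthogonal.

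Change bases within the constrained rows and columns so that $S$ and $Y$ occupy the same $\rho\times\rho$ block. The complementary $(k-\rho)\times(k-\rho)$ block meets the constrained submatrix in $p-\rho$ rows and $q-\rho$ columns. Since $(p-\rho)+(q-\rho)\le k-\rho$, it contains a permutation matrix that avoids all constrained entries. Adding this matrix to $S$ gives an invertible element of $\mathcal L$ and changes neither $YS^T$ nor $S^TY$. Lemma 2.1 gives $\kappa=\infty$, a contradiction. ∎

**Remark 4.2.** We have not proved that inputs of rank $k$ suffice for an arbitrary subspace, and we know of no counterexample.

## 5 Condition number of banded and other sparse decompositions

Throughout this section, $X$ has rank $k$. A *staircase pattern* has free positions $\alpha_i\le j\le\beta_i$ in row $i$, where $\alpha$ and $\beta$ are nondecreasing and $\alpha_i\le i\le\beta_i$. Every band around the diagonal is an example.

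**Theorem 5.1.** *For a staircase pattern, $\kappa\le\kappa_{\rm SVD}$ at every solution. If the pattern prescribes zeros on both sides of the diagonal, then, for every $X$ of rank $k$,*

$$
\max_{(U,V)\in\mathrm{Sol}(X)}\kappa=\kappa_{\rm SVD}.
$$

*Proof.* Split $Y\in\mathcal L^\perp$ into its parts $L$ and $R$ below and above the diagonal. As in the proof of Theorem 3.2, the matrices $LS^T,S^TL$ are strictly lower triangular, and $RS^T,S^TR$ are strictly upper triangular.

If $M$ is strictly lower triangular and $N$ is strictly upper triangular, then

$$
\|\operatorname{skew}(M+N)\|=\|M-N^T\|/\sqrt2=\|\operatorname{sym}(M-N)\|.
$$

Put $Y'=L-R$, so that $\|Y'\|=\|Y\|$. The identity above gives

$$
\|\Phi_S(Y)\|^2=\|\operatorname{sym}(Y'S^T)\|^2+\|\operatorname{sym}(S^TY')\|^2.
$$

With an SVD $S=P\Sigma Q^T$ and $W=P^TY'Q$, the right-hand side equals

$$
2\sum_i\sigma_i^2w_{ii}^2+\frac14\sum_{i<j}\Big[(\sigma_i+\sigma_j)^2(w_{ij}+w_{ji})^2+(\sigma_i-\sigma_j)^2(w_{ij}-w_{ji})^2\Big].
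$$

This is at least $\min\{2\sigma_k^2,\delta^2/2\}\|Y\|^2$, so Lemma 2.1 gives the upper bound.

If zeros occur on both sides, then $(1,k)$ and $(k,1)$ are not free. Order an SVD of $X$ so that a closest pair of singular values occupies positions $1$ and $k$. At this solution, $Y=E_{1k}+E_{k1}$ shows that $\gamma(S)\le\delta/\sqrt2$. ∎

In particular, the two equations $s_{1k}=s_{k1}=0$ already reproduce the condition number of the entire SVD at their worst solution. Outside the staircase patterns, the upper bound can fail altogether.

**Example 5.2** (A relaxation that is infinitely worse). Let $k=3$ and retain only the equations $s_{21}=s_{32}=s_{13}=0$. With $C=E_{12}+E_{23}+E_{31}$, set

$$
H=\begin{pmatrix}0&1&\sqrt3\\1&0&\sqrt3\\\sqrt3&\sqrt3&0\end{pmatrix},\qquad
S=HC^T=\begin{pmatrix}1&\sqrt3&0\\0&\sqrt3&1\\\sqrt3&0&\sqrt3\end{pmatrix},\qquad Y=C^T.
$$

The characteristic polynomial of $H$ is $(\lambda-3)(\lambda+2)(\lambda+1)$. Thus $S$ has singular values $3,2,1$, and $\kappa_{\rm SVD}=\sqrt2$. However, $YS^T=H$ and $S^TY=CHC^T$ are symmetric, so $\kappa=\infty$ at a solution with core $S$.

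The lower bounds so far concern the worst solution. With more than $\binom k2$ equations, there is also a sharp lower bound for the best one. Let $\delta_1\ge\delta_2\ge\cdots$ be the differences $\sigma_i-\sigma_j$, $i<j$, in decreasing order.

**Proposition 5.3.** *Fix $X$ of rank $k$ and $1\le l\le\binom k2$. The minimum of $\kappa$ over all subspaces $\mathcal L$ of codimension $\binom k2+l$ and all their solutions is $\max\{1/\sigma_k,\sqrt2/\delta_l\}$.*

*Proof.* By (2.4), the inequality $\|\Phi_S(Y)\|\le\delta_l\|Y\|/\sqrt2$ holds on a subspace of dimension $k+\binom k2-l+1$. This subspace meets $\mathcal L^\perp$ nontrivially, which proves the lower bound.

For equality, take $S=\Sigma$. Prescribe zeros at all positions below the diagonal and at $l$ positions above it that correspond to the $l$ largest differences. Then (2.4) gives $\gamma(S)\ge\min\{\sigma_k,\delta_l/\sqrt2\}$. ∎

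## 6 Constrained Tucker decompositions of tensors

Let $D\ge3$ and $2\le k_i\le n_i$. We now consider

$$
X=(U_1\otimes\dots\otimes U_D)S,\qquad U_i\in\mathrm{St}(n_i,k_i),\quad S\in\mathcal M\subseteq\mathbb R^{k_1\times\dots\times k_D}.
$$

Define $\kappa$ as in (2.1), using perturbations that preserve the multilinear rank. Let $\mathcal C$ be the open set of cores of multilinear rank $(k_1,\dots,k_D)$. Without constraints, the condition number is finite on $\mathcal C$ [9, Section 6].

**Theorem 6.1.**

1. *Suppose that $\prod_{j\ne i}k_j\ge2k_i$ for all $i$, as holds when all $k_i$ are equal. Let $\mathcal M$ be a nonempty embedded submanifold of $\mathcal C$ that is closed in $\mathcal C$ and has positive codimension. Then $\kappa=\infty$ at some solution.*
2. *In any format, let $\mathcal M$ be a proper linear subspace that meets $\mathcal C$. Then $\kappa=\infty$ at some solution, possibly for an input of smaller multilinear rank.*

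*Proof.* Let $\Gamma=O(k_1)\times\dots\times O(k_D)$ act on the cores. The derivation of (2.2) applies to each factor. It shows that, if $\kappa$ is finite and $S+tE$ has constant multilinear rank for small $t$, then

$$
E\in T_S\mathcal M+T_S(\Gamma S).
\tag{6.1}
$$

*Item 1.* Suppose that $\kappa$ is always finite. By (6.1), the map

$$
\pi:\Gamma\times\mathcal M\to\mathcal C,\qquad(g,S)\mapsto gS,
$$

is a submersion. It is proper because $\Gamma$ is compact and $\mathcal M$ is closed.

Let $k_{\max}=\max_i k_i$. The complement of $\mathcal C$ is a finite union of submanifolds of codimension at least

$$
\min_i\Big(\prod_{j\ne i}k_j-k_i+1\Big)\ge k_{\max}+1,
$$

since the minimum is attained at the largest $k_i$. By transversality, $\mathcal C$ is connected, and every map into $\mathcal C$ from a closed manifold of dimension less than $k_{\max}$ is homotopic to a constant. A proper submersion with nonempty domain and connected target is a fibre bundle, by Ehresmann's theorem. Hence $\pi$ has the homotopy lifting property.

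Fix $S_0\in\mathcal M$. Its fibre is identified with $F=\{g\in\Gamma\mid g^{-1}S_0\in\mathcal M\}$, a submanifold of positive codimension that contains the identity. For $1\le l<k_i$, define

$$
\rho_{i,l}:\mathbb{RP}^l\to SO(k_i)\subseteq\Gamma,\qquad
v\mapsto(I-2vv^T)(I-2e_1e_1^T),
$$

where $v$ is a unit vector in $\mathbb R^{l+1}\subseteq\mathbb R^{k_i}$.

Let $f:A\to F$ be a continuous map from a closed manifold. The map

$$
(v,x)\mapsto\big(\rho_{i,l}(v)f(x),\,f(x)^{-1}S_0\big)
$$

is a lift of $(v,x)\mapsto\rho_{i,l}(v)S_0$, which is homotopic to the constant $S_0$. Lifting this homotopy shows that $\rho_{i,l}(v)f(x)$ is homotopic in $\Gamma$ to a map into $F$.

Starting with the constant map to the identity and iterating, we find that the product

$$
\prod_{i=1}^D\rho_{i,k_i-1}\cdots\rho_{i,1}:\ \prod_{i,l}\mathbb{RP}^l\longrightarrow\prod_iSO(k_i)
$$

is homotopic to a map that is not onto. But this product has degree one modulo two: it is cellular and maps the top cell homeomorphically onto the top cell [15, Proposition 3D.1]. This is a contradiction.

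*Item 2.* Suppose first that the $i$th flattening of $\mathcal M$ is not a Ferrers space for some $i$. Take $S$ and $Y$ from Theorem 3.3. Every tangent vector to $\Gamma S$ is a sum of left and right products of the flattening $S_{(i)}$ with skew-symmetric matrices. Thus $Y$ is orthogonal to the right-hand side of (6.1).

Define $E$ by $E_{(i)}=Y_{(i)}S_{(i)}^TS_{(i)}$. For small $t$, the tensor $S+tE$ arises from $S$ by an invertible transformation in mode $i$, so it has the same multilinear rank. Since $\langle Y,E\rangle>0$, condition (6.1) fails and $\kappa=\infty$.

Otherwise, each mode has an orthonormal basis in which $\mathcal M$ is invariant under all upper triangular matrices acting in that mode. Hence $\mathcal M$ is spanned by coordinate tensors, and their index set is closed under decreasing any index.

Since $\mathcal M$ is proper, $Y=e_{k_1}\otimes\dots\otimes e_{k_D}$ is orthogonal to it. Since $\mathcal M$ meets $\mathcal C$, it contains

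$$
S=\sum_{i=1}^De_1\otimes\dots\otimes e_{k_i}\otimes\dots\otimes e_1,
$$

where $e_{k_i}$ stands in mode $i$. For small $t$, the tensor $S+tY$ has multilinear rank $(2,\dots,2)$. Each term of $S$ differs from $Y$ in $D-1\ge2$ indices, so $Y$ is also orthogonal to $T_S(\Gamma S)$. Thus (6.1) fails for $E=Y$, and again $\kappa=\infty$. ∎

## References

1. P. Arbenz and G. H. Golub. Matrix shapes invariant under the symmetric QR algorithm. *Numer. Linear Algebra Appl.* 2, 1995.
2. A. Ayzenberg and V. Buchstaber. Manifolds of isospectral matrices and Hessenberg varieties. *Int. Math. Res. Not.*, 2021.
3. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
4. G. E. Bredon. *Topology and Geometry*. Springer, 1993.
5. R. H. Byrd and R. B. Schnabel. Continuity of the null space basis and constrained optimization. *Math. Programming* 35, 1986.
6. A. Casson and D. H. Gottlieb. Fibrations with compact fibres. *Amer. J. Math.* 99, 1977.
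7. C. Cheung and B. Shader. The strong singular value property for matrices. arXiv:2507.08313, 2025.
8. N. Dewaele. Which variables of a numerical problem cause ill-conditioning? arXiv:2503.20437, 2025.
9. N. Dewaele and N. Vannieuwenhoven. Which constraints of a numerical problem cause ill-conditioning? arXiv:2305.11547, 2023.
10. J. Draisma, H. Kraft and J. Kuttler. Nilpotent subspaces of maximal dimension in semi-simple Lie algebras. *Compos. Math.* 142, 2006.
11. N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
12. P. Erdős, C. Ko and R. Rado. Intersection theorems for systems of finite sets. *Quart. J. Math.* 12, 1961.
13. M. Gerstenhaber. On nilalgebras and linear varieties of nilpotent matrices, I. *Amer. J. Math.* 80, 1958.
14. D. H. Gottlieb. Robots and fibre bundles. *Bull. Soc. Math. Belg.* 38, 1986.
15. A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.
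16. I. M. Singer. Some remarks on the Gribov ambiguity. *Comm. Math. Phys.* 60, 1978.
17. G. W. Stewart. An updating algorithm for subspace tracking. *IEEE Trans. Signal Process.* 40, 1992.
18. C. Tomei. The topology of isospectral manifolds of tridiagonal matrices. *Duke Math. J.* 51, 1984.
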